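\documentclass[preprint,12pt,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{The Sharp Convergence Rate of the Adam Flow\\ on Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case convergence exponent of the continuous-time Adam model on smooth convex objectives. No term of the model is dropped or added, the stabilization constant is zero, and no trajectory bound is assumed. If the time constants of the two moments satisfy $\tau_1<4\tau_2$ and the set of minimizers is bounded, the objective gap is $O(t^{-3})$. Under growth of order $q$, the gap decays exponentially for $q\le4$ and is $O(t^{-3q/(q-4)})$ for $q>4$. None of these exponents can be improved: we construct finite-dimensional convex functions on which the flow, started from rest, sustains an oscillation that keeps its preconditioner large. Thus exponential convergence fails for the Adam flow, although every positive Hessian-driven correction restores it. The same Lyapunov argument gives a global last-iterate bound for the original full-batch Adam recursion.
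\end{abstract}

\end{frontmatter}

\section{Introduction}

Adam~\cite{KB} divides a moving average of gradients by the root of a moving average of their squares. We study it with exact gradients on the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is smooth and convex. Let $G^2(x):=\diag((\partial_if(x))^2)$. With bias correction and stabilization omitted, the iteration reads
\begin{equation}\label{eq:adam}
\left\{\begin{aligned}
x_{k+1}&=x_k-\eta V_k^{-1/2}m_k,\\
m_{k+1}&=\beta_1m_k+(1-\beta_1)\nabla f(x_{k+1}),\\
V_{k+1}&=\beta_2V_k+(1-\beta_2)G^2(x_{k+1}),
\end{aligned}\right.
\end{equation}
where $\eta>0$ and $\beta_1,\beta_2\in(0,1)$. Setting $\beta_i=1-\eta/\tau_i$ and letting $\eta\to0$ gives the \emph{Adam flow}
\begin{equation}\label{eq:flow}
\left\{\begin{aligned}
x'&=-V^{-1/2}m,\\
\tau_1m'&=\nabla f(x)-m,\\
\tau_2V'&=G^2(x)-V.
\end{aligned}\right.
\end{equation}
Both systems start from an arbitrary $x_0$, from $m_0=0$, and from a diagonal matrix $V_0\succ0$.

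Much of the theory of Adam concerns regret or stationarity; see~\cite{Reddi,Defossez,Zhang,Xie1}. Accelerated convex rates are known for adaptive methods that use Nesterov's coupling in place of Adam's momentum~\cite{Xie2,Kovalev}. There is also evidence that Adam itself is fast on flat objectives. Bai et al.~\cite{Bai} obtain local linear convergence on degenerate monomials, and Vaswani et al.~\cite{Vaswani} prove linear rates for a class of non-uniformly smooth losses.

The continuous-time model was analyzed by Barakat and Bianchi~\cite{BB} and by Belotto da Silva and Gazeau~\cite{DG}. These works identify a decreasing mechanical energy and the condition $\tau_1\le4\tau_2$. The rates in~\cite{BB} use a positive stabilization constant and coincide with the \L ojasiewicz rates of gradient flow. The convex estimates for Adam in~\cite{DG} are no faster than $1/t$. Our starting point is the work of Yu, Chen and Xu~\cite{YCX}, who begin with \eqref{eq:flow} for $\tau_1=1$ and $\tau_2=1/2$ and seek an exponentially decaying energy. They obtain one after discarding a transport term, adding the Hessian-driven correction of~\cite{CL}, and assuming a bound on the trajectory. This leaves open how fast the flow \eqref{eq:flow} itself converges, and whether any of these changes is necessary.

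The difficulty is that friction dissipates the momentum $m$, while the metric $\sqrt V$ responds to the gradient. A rapidly oscillating gradient is almost invisible in $m$, yet it inflates $V$ and slows the descent. We show that convexity limits such oscillations, and that the limit is essentially attained.

Our contributions are the following. (i) For $\tau_1<4\tau_2$, we prove the rate $O(t^{-3})$ for \eqref{eq:flow}. Under growth of order $q$, the decay is exponential if $q\le4$ and is $O(t^{-3q/(q-4)})$ if $q>4$ (Theorem~\ref{thm:upper}). For gradient flow, the corresponding exponents are $1$ and $q/(q-2)$, and the threshold is $q=2$. (ii) We prove that our exponents and the threshold $q=4$ are optimal (Theorem~\ref{thm:lower}). Hence no energy that dominates the objective gap can decay exponentially along \eqref{eq:flow} for all smooth convex objectives. The Hessian-driven correction alone removes this obstruction (Proposition~\ref{prop:hessian}). (iii) We prove a last-iterate bound for the recursion \eqref{eq:adam} that is uniform in the continuous-time limit (Theorem~\ref{thm:discrete}).

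We now fix notation. Write $\|x\|_H^2:=\langle Hx,x\rangle$ and
\[
D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
\]
For a diagonal matrix $H\succ0$, let $\mathcal S_H$ consist of the differentiable convex functions that attain their minimum and satisfy
\begin{equation}\label{eq:smooth}
\tfrac12\|\nabla f(y)-\nabla f(x)\|_{H^{-1}}^2\le D_f(y,x)\le\tfrac12\|y-x\|_H^2,\qquad x,y\in\mathbb R^d.
\end{equation}
The left inequality is a standard consequence of the right one and convexity. The usual $L$-smoothness is the case $H=LI$. As in~\cite{Xie1}, the relevant constant is $\Lambda:=\tr H$. Define
\[
F:=f-\min f,\qquad r(x):=\min_{x^\star\in\arg\min f}\|x-x^\star\|_\infty,\qquad R(e):=\sup_{F(x)\le e}r(x),
\]
and put $F_0:=F(x_0)$. By \eqref{eq:smooth}, $\|\nabla f\|_{H^{-1}}^2\le2F$. The radius $R(e)$ depends only on $f$, and it is finite whenever $\arg\min f$ is bounded. We say that $f$ has \emph{growth of order $q$} if $r\le\Gamma F^{1/q}$ on $\{F\le F_0\}$ for some $\Gamma>0$.

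Section~\ref{sec:upper} proves the upper bounds for the flow, and Section~\ref{sec:lower} constructs the slow trajectories. Section~\ref{sec:discrete} treats the recursion. Section~\ref{sec:conclusion} lists what remains open.

\section{Flow and Energy Decay}\label{sec:upper}

In this section we bound both the objective gap and the metric by the recent dissipation. Adding that quantity to the mechanical energy gives a closed differential inequality.

\subsection{Adam flow}

Replace $x(t)$ by $x(\tau_1t)/\tau_1$ and $f(\cdot)$ by $f(\tau_1\,\cdot)/\tau_1$. This preserves gradients, multiplies $\Lambda$ by $\tau_1$, and divides gaps and distances by $\tau_1$. With $g:=\nabla f(x)$ and $P:=\sqrt V=\diag(p_i)$, the flow becomes
\begin{equation}\label{eq:normal}
x'=-P^{-1}m,\qquad m'=g-m,\qquad (p_i^2)'=2\theta(g_i^2-p_i^2),\qquad\theta:=\frac{\tau_1}{2\tau_2}.
\end{equation}
In this section $0<\theta<2$. Let
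\[
K:=\|m\|_{P^{-1}}^2,\qquad E:=F(x)+\tfrac12K .
\]
Since $p_i'\ge-\theta p_i$, we recover the dissipation inequality of~\cite{BB,DG}:
\begin{equation}\label{eq:diss}
E'=-K-\frac12\sum_i\frac{m_i^2p_i'}{p_i^2}\le-\Big(1-\frac\theta2\Big)K .
\end{equation}
Thus $F(x(t))\le F_0$, and $g$, $m$ and $P$ stay bounded. Moreover, $P(t)\succeq e^{-\theta t}P_0$, and the vector field is locally Lipschitz on $\{P\succ0\}$. The solution is therefore unique and exists for all $t\ge0$.

We measure the recent dissipation by the solution $S$ of
\begin{equation}\label{eq:S}
S'=K-\sigma S,\qquad S(0)=F_0+\tr P_0,\qquad\sigma:=\min\{1,\theta\}.
\end{equation}

\subsection{Auxiliary estimates for the momentum and the metric}

The first lemma treats $m$ as the slope of an averaged linearization of $f$, like the aggregate subgradient of a bundle method~\cite{HL}. The equation for $x$ lets us evaluate the linearization error.

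\begin{lemma}[Momentum estimate]\label{lem:momentum}
Let $f\in\mathcal S_H$. Along \eqref{eq:normal},
\begin{equation}\label{eq:momentum}
E\le\tfrac32S+r(x)\|m\|_1,\qquad\|g-m\|_{H^{-1}}^2\le3S .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar K(t):=\int_0^te^{s-t}K(s)\,ds$, so that $e^{-t}F_0+\bar K\le S$. For fixed $z$,
\[
\frac{d}{ds}\big(e^s\langle m,x-z\rangle\big)=e^s\big(\langle g,x-z\rangle-K\big).
\]
Integrating from $m(0)=0$ gives
\begin{equation}\label{eq:identity}
\begin{aligned}
\int_0^te^{s-t}D_f(z,x(s))\,ds={}&\int_0^te^{s-t}\big(f(z)-f(x(s))\big)\,ds\\
&+\bar K(t)+\langle m(t),x(t)-z\rangle .
\end{aligned}
\end{equation}
First let $z$ be a minimizer nearest to $x(t)$ in $\|\cdot\|_\infty$. The left side is nonnegative and $E$ is nonincreasing, so
\[
(1-e^{-t})E(t)\le\int_0^te^{s-t}E(s)\,ds\le\tfrac32\bar K(t)+r(x(t))\|m(t)\|_1 .
\]
Adding $e^{-t}E(t)\le e^{-t}F_0$ proves the first bound.

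Next let $z=x(t)$. For $s\le t$ we have $F(x(t))\le E(s)=F(x(s))+K(s)/2$. Hence \eqref{eq:smooth} and \eqref{eq:identity} give
\[
\int_0^te^{s-t}\|g(t)-g(s)\|_{H^{-1}}^2\,ds\le3\bar K(t).
\]
In the identity $g(t)-m(t)=e^{-t}g(t)+\int_0^te^{s-t}(g(t)-g(s))\,ds$, the weights have total mass one. Jensen's inequality yields $\|g-m\|_{H^{-1}}^2\le2e^{-t}F_0+3\bar K\le3S$.
\end{proof}

\begin{lemma}[Metric estimate]\label{lem:metric}
Let $f\in\mathcal S_H$. Along \eqref{eq:normal}, $\tr P\le4S+5\sqrt{\Lambda S}$.
\end{lemma}

\begin{proof}
Fix $t$ and define the norm $[u]:=\big(2\theta\int_0^te^{2\theta(s-t)}u(s)^2\,ds\big)^{1/2}$. Since $p_i(t)^2=e^{-2\theta t}p_i(0)^2+[g_i]^2$,
\begin{equation}\label{eq:split}
p_i(t)\le e^{-\theta t}p_i(0)+[m_i]+[g_i-m_i].
\end{equation}
Let $J_i:=\int_0^te^{\theta(s-t)}m_i(s)^2p_i(s)^{-1}\,ds$. From $p_i(s)\le e^{\theta(t-s)}p_i(t)$ we obtain
\[
[m_i]\le\sqrt{2\theta p_i(t)J_i}\le\tfrac12p_i(t)+\theta J_i .
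\]
Also $S(s)\le e^{\theta(t-s)}S(t)$. The Cauchy--Schwarz inequality and \eqref{eq:momentum} therefore give
\[
\sum_i[g_i-m_i]\le\Big(2\theta\Lambda\int_0^te^{2\theta(s-t)}\,3S(s)\,ds\Big)^{1/2}\le\sqrt{6\Lambda S(t)} .
\]
Finally, $e^{-\theta t}\tr P_0+\theta\sum_iJ_i\le2S(t)$. Summing \eqref{eq:split} over $i$ gives $\frac12\tr P\le2S+\sqrt{6\Lambda S}$.
\end{proof}

\subsection{Energy decay}

\begin{theorem}[Convergence rate of the Adam flow]\label{thm:upper}
Let $f\in\mathcal S_H$ and $\tau_1<4\tau_2$. Suppose that $R(F_0)\le R$ for some $R\in(0,\infty)$, and set $S_0:=F_0+\tau_1\tr\sqrt{V_0}$. There are $c,C>0$, depending only on $\tau_1/\tau_2$, such that the solution of \eqref{eq:flow} satisfies
\begin{equation}\label{eq:rate}
F(x(t))\le2S_0\exp\Big(-\frac{ct}{\tau_1+R}\Big)+C\,\frac{\tau_1\Lambda R^4}{t^3},\qquad t>0 .
\end{equation}
If $f$ has growth of order $q$, then $F(x(t))$ decays exponentially when $q\le4$, and $F(x(t))=O(t^{-3q/(q-4)})$ when $q>4$.
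\end{theorem}

\begin{proof}
It suffices to treat \eqref{eq:normal}. Define
\[
\mathcal E:=E+\lambda S,\qquad\lambda:=\frac{2-\theta}{4},\qquad Q:=K+S .
\]
Then $\mathcal E>0$ and $\mathcal E(0)\le2S_0$. By \eqref{eq:diss} and \eqref{eq:S},
\begin{equation}\label{eq:lyap}
\mathcal E'\le-\lambda\sigma Q .
\end{equation}
Since $\|m\|_1\le\sqrt{K\tr P}$, Lemmas~\ref{lem:momentum} and~\ref{lem:metric} give
\begin{equation}\label{eq:closed}
\mathcal E\le2(1+r(x))Q+3r(x)\Lambda^{1/4}Q^{3/4}.
\end{equation}
We have $r(x)\le R$. At each time, therefore,
\begin{equation}\label{eq:alt}
Q\ge\frac{\mathcal E}{4(1+R)}\qquad\text{or}\qquad Q\ge\frac{\mathcal E^{4/3}}{(6R)^{4/3}\Lambda^{1/3}} .
\end{equation}
One of these alternatives holds on a subset of $[0,t]$ of measure at least $t/2$. In the first case, integrate $(\log\mathcal E)'$ using \eqref{eq:lyap} to get $\mathcal E(t)\le2S_0e^{-ct/(1+R)}$. In the second case, integrate $(\mathcal E^{-1/3})'$ to get $\mathcal E(t)\le C\Lambda R^4t^{-3}$. Since $F\le\mathcal E$, undoing the rescaling proves \eqref{eq:rate}.

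Under growth of order $q$, we may also use $r(x)\le\Gamma\mathcal E^{1/q}$ in the last term of \eqref{eq:closed}. This gives
\[
\mathcal E'\le-c'\min\big\{\mathcal E,\ \mathcal E^{1+(q-4)/(3q)}\big\}
\]
for some $c'>0$. As $\mathcal E$ is bounded, the minimum is at least a constant multiple of its first entry if $q\le4$, and of its second entry if $q>4$. Integration completes the proof.
\end{proof}

\begin{remark}
For the stabilized metric $P=\sqrt V+\varepsilon I$, the same proof adds $2d\varepsilon$ to the bound of Lemma~\ref{lem:metric} and $r(x)\sqrt{2d\varepsilon Q}$ to \eqref{eq:closed}. There is then a third alternative in \eqref{eq:alt}, which adds $Cd\varepsilon R^2/t$ to \eqref{eq:rate}.
\end{remark}

For comparison, we add the correction used in~\cite{YCX} and leave the rest of the flow unchanged.

\begin{proposition}[Effect of a Hessian-driven correction]\label{prop:hessian}
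Let $f\in\mathcal S_H$, $0<\theta<2$, $R(F_0)\le R<\infty$, and $\beta>0$. Replace the first equation of \eqref{eq:normal} by $x'=-P^{-1}(m+\beta g)$. Then
\[
F(x(t))\le\Big(F_0+\frac{\beta}{2\theta}\tr P_0\Big)e^{-ct},\qquad c:=\min\Big\{2-\theta,\ \frac{\beta\theta}{\beta+\theta R}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $J:=\|g\|_{P^{-1}}^2$. The correction adds $-\beta J$ to the right side of \eqref{eq:diss}, so the solution is again global and $F\le F_0$. Since $(\tr P)'=\theta(J-\tr P)$, the function $\mathcal L:=E+\frac{\beta}{2\theta}\tr P$ satisfies
\[
\mathcal L'\le-\Big(1-\frac\theta2\Big)K-\frac\beta2(J+\tr P).
\]
Convexity gives $F\le R\|g\|_1\le\frac R2(J+\tr P)$. Hence $\mathcal L'\le-c\mathcal L$.
\end{proof}

The correction dissipates exactly the quantity $J$ that drives the metric. We next show what can happen without it.

\section{Slow Trajectories: Construction and Lower Bound}\label{sec:lower}

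We prescribe a curve $m(t)$ and compute $g$, $P$ and $x$ from \eqref{eq:normal}. We then show that these data come from a smooth convex function. Designing an orbit first and interpolating afterwards follows Taylor et al.~\cite{THG} and the heavy-ball cycles of Goujaud et al.~\cite{GTD}.

The orbit consists of a drift toward the minimizer, a fast oscillation, and a slow oscillation. The fast oscillation keeps $P$ much larger than the mean gradient, but it loses energy to friction. The slow oscillation replaces this loss with energy from the drift. It does so through a correlation between the gradient and the metric, which is also the source of the online counterexample in~\cite{Reddi}.

\subsection{Construction}

Fix $\theta>0$, $q>4$, and $0<\gamma\le\min\{1/2,1/(q-4)\}$. Put $\xi:=(3+\gamma)/(q-4)$ and define the scales
\begin{equation}\label{eq:scales}
\delta:=t^{-\gamma},\quad\nu:=t^{-1-\xi},\quad\rho:=\delta\nu^2,\quad\omega:=\rho^{-1/2},\quad\mu:=\rho\nu,\quad\kappa:=\rho\nu^2 .
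\end{equation}
The last five will be the sizes of the speed, the metric, the fast frequency, the momentum, and the dissipation. For $t\ge1$,
\begin{equation}\label{eq:relations}
\rho^2=\delta\kappa,\quad\nu^2\le\omega^{-1}=\sqrt\delta\,\nu,\quad\nu\le t^{-1}\le\delta^2,\quad t\nu\le\delta^2,\quad t\kappa=t^{-q\xi}.
\end{equation}
We work on $[T,\infty)$ with $T$ large. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ never depend on $t$ or $T$.

The fast oscillation uses several frequencies, so that it does not return too close to an earlier state.

\begin{lemma}[Separated phases]\label{lem:freq}
For every $N\ge1$ there are $\alpha_0=1$, $\alpha_1,\dots,\alpha_N\in[1,2]$, and $c>0$ such that
\[
\max_{0\le l\le N}|\sin(\alpha_ly/2)|\ge c|y|^{-2/N}\qquad\text{for all }|y|\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
For an integer $k\ge1$, the vectors in $[1,2]^N$ with $\max_{l\ge1}\dist(k\alpha_l,\mathbb Z)<k^{-2/N}/4$ form a set of measure $2^{-N}k^{-2}$. These measures sum to less than one, so some vector avoids all these sets. Write $|y|/(2\pi)=k+z$ with an integer $k\ge0$ and $|z|\le1/2$. If $k=0$, take $l=0$. If $k\ge1$, then
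\[
\max_{l\ge0}\dist(\alpha_l(k+z),\mathbb Z)\ge\max\{|z|,\ k^{-2/N}/4-2|z|\}\ge k^{-2/N}/12,
\]
which gives the claim because $k\le|y|$.
\end{proof}

Fix an integer $N\ge8(3+\xi)/\gamma$ and let $d:=25(N+1)$. Index the coordinates by triples $(j,l,n)$ with $0\le j,n\le4$ and $0\le l\le N$. To the coordinate $(j,l,n)$ attach
\[
\alpha:=\alpha_l,\qquad\vartheta:=t+\frac{2\pi j}{5},\qquad\varphi:=\alpha\Phi(t)+\frac{2\pi n}{5},\qquad\Phi(t):=\int_0^t\omega(s)\,ds .
\]
The formulas below hold coordinatewise, with the index suppressed, and $\avg$ denotes the mean over all coordinates. Averaging over $n$ removes the harmonics of $\varphi$ of orders $1$ to $4$. Averaging over $j$ does the same for $\vartheta$.

Let $a:=\min\{1,\theta\}/4$. Define the target metric and the fast amplitudes by
\begin{equation}\label{eq:amp}
\begin{gathered}
\bar p:=\frac{\rho}{1+a\cos\vartheta},\qquad A:=\Big(2\bar p^2+\frac{2\bar p\bar p'}{\theta}\Big)^{1/2},\\
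M:=\frac{A}{\alpha\omega},\qquad B:=M+M',\qquad X:=\frac{M}{\alpha\omega\bar p}.
\end{gathered}
\end{equation}
For large $t$ we have $|\bar p'|\le\theta\bar p/2$. Hence, for each $l$, the ratios
\begin{equation}\label{eq:ratios}
\bar p/\rho,\qquad A/\rho,\qquad X/\rho,\qquad M/\rho^{3/2},\qquad B/\rho^{3/2}
\end{equation}
are smooth functions of $(\vartheta,1/t)$ up to $1/t=0$, and they are $2\pi$-periodic in $\vartheta$. The first four are positive. It follows that
\begin{equation}\label{eq:W}
\avg\Big(\frac{MB}{2\bar p}-\frac{\theta A^2M^2}{16\bar p^3}\Big)=\rho^2\big(W(t)+O(1/t)\big)
\end{equation}
for a smooth $2\pi$-periodic function $W$. This expression will be the power lost by the fast oscillation. Let $\bar W$ be the mean of $W$. For large $t$, let $w=w(t)$ be the root near $1$ of
\begin{equation}\label{eq:balance}
\tfrac12a^2(w^2-w)=-\delta\bar W .
\end{equation}
Then $w=1+O(\delta)$ and $w^{(k)}=O(t^{-k})$ for $k\ge1$. Finally, set
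\begin{equation}\label{eq:mg}
\begin{aligned}
m&:=\bar m+M\sin\varphi,&\bar m&:=\mu(1-aw\sin\vartheta),\\
g&:=m+m'=\bar g+A\cos\varphi+B\sin\varphi,\qquad&\bar g&:=\bar m+\bar m' .
\end{aligned}
\end{equation}
With $\hat\mu:=\mu+\mu'$, we have $\hat\mu\asymp\mu$, $-\hat\mu'\asymp\mu/t$, and
\begin{equation}\label{eq:gbar}
\avg\bar g=\hat\mu,\qquad\bar g=\hat\mu-a\mu w(\sin\vartheta+\cos\vartheta)+O(\mu/t).
\end{equation}
Furthermore,
\begin{equation}\label{eq:vbar}
\bar m/\bar p=\nu\big(1+a\cos\vartheta-aw\sin\vartheta-\tfrac12a^2w\sin2\vartheta\big).
\end{equation}
Two integrations by parts give
\begin{equation}\label{eq:xbar}
\bar x:=\int_t^\infty\frac{\bar m}{\bar p}=\int_t^\infty\nu-a\nu\big(\sin\vartheta+w\cos\vartheta+\tfrac14aw\cos2\vartheta\big)+O(\nu/t).
\end{equation}

\subsection{An auxiliary expansion}

\begin{lemma}\label{lem:expansion}
For large $T$, the equation $(p^2)'=2\theta(g^2-p^2)$ has a solution $p\asymp\rho$ on $[T,\infty)$ with the following properties. The curve $x(t):=\int_t^\infty m/p$ satisfies $-x'\asymp\nu$ in every coordinate, and
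\begin{align}
x'&=-\frac{\bar m}{\bar p}-\frac{M}{\bar p}\sin\varphi+\frac{\theta AM}{4\bar p^3}(\bar m+M\sin\varphi)\sin2\varphi+O(\nu^3),\label{eq:xprime}\\
x&=\bar x+X\cos\varphi+O(t\nu^3),\label{eq:x}\\
\avg(gx')&=-\hat\mu\nu+\rho^2(\bar W-W)+O(\kappa/t).\label{eq:power}
\end{align}
\end{lemma}

\begin{proof}
Say that a coefficient $Z$ has size $\chi$ if $Z$ and $Z'$ are $O(\chi)$. For such $Z$ and a fixed integer $k\ge1$,
\begin{equation}\label{eq:ibp}
Ze^{\mathrm ik\varphi}=\Big(\frac{Ze^{\mathrm ik\varphi}}{\mathrm ik\alpha\omega}\Big)'+O(\chi/\omega).
\end{equation}
Both $M$ and $B$ are $O(\sqrt\delta\,\mu)$. Thus $m\asymp\mu$, and
\[
g^2=\tfrac12A^2(1+\cos2\varphi)+AB\sin2\varphi+2A\bar g\cos\varphi+O(\mu^2).
\]
Let $\hat v:=\bar p^2+\frac12\theta AM\sin2\varphi$. By \eqref{eq:amp}, $(\bar p^2)'+2\theta\bar p^2=\theta A^2$, and therefore
\[
2\theta g^2-\hat v'-2\theta\hat v=Z_1\sin2\varphi+Z_2\cos\varphi+O(\mu^2),
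\]
where $Z_1$ and $Z_2$ have size $\rho\mu$. By \eqref{eq:ibp}, the right side equals $U'+O(\mu^2)$ with $U=O(\rho\mu/\omega)=O(\mu^2)$. Choose $p(T)^2=\hat v(T)+U(T)$. Then $e:=p^2-\hat v-U$ satisfies $e'+2\theta e=O(\mu^2)$ and $e(T)=0$. For large $T$ the function $e^{\theta t}\mu^2$ is increasing, so $e=O(\mu^2)$. Since $\mu^2=\rho^2\nu^2$ and $AM/\bar p^2=O(1/\omega)$,
\[
\frac1p=\frac1{\bar p}\Big(1-\frac{\theta AM}{4\bar p^2}\sin2\varphi+O(\nu^2)\Big).
\]
This proves $p\asymp\rho$, $-x'\asymp\nu$, and \eqref{eq:xprime}.

Next, $(X\cos\varphi)'=-(M/\bar p)\sin\varphi+X'\cos\varphi$. Up to an error $O(\nu^3)$, the derivative of $x-\bar x-X\cos\varphi$ is thus a combination of $\cos\varphi$, $\sin2\varphi$ and $\cos3\varphi$ with coefficients of size $\nu^2$. Applying \eqref{eq:ibp} and integrating over $[t,\infty)$ proves \eqref{eq:x}.

Finally, multiply \eqref{eq:xprime} by $g$ and average over $n$. The mean of $\cos\varphi\sin\varphi\sin2\varphi$ is $1/4$, so
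\[
\avg(gx')=-\avg\Big(\frac{\bar g\bar m}{\bar p}\Big)-\avg\Big(\frac{MB}{2\bar p}-\frac{\theta A^2M^2}{16\bar p^3}\Big)+O(\kappa\nu).
\]
By \eqref{eq:gbar} and \eqref{eq:vbar}, the first average on the right is $\hat\mu\nu+\frac12a^2\kappa(w^2-w)+O(\kappa/t)$. Now \eqref{eq:W}, \eqref{eq:balance} and $\rho^2=\delta\kappa$ give \eqref{eq:power}.
\end{proof}

\subsection{The interpolation inequality}

The curves $(x,m,p)$ solve \eqref{eq:normal} exactly, with the signal $g(t)$ in place of the gradient. The corresponding objective value and Bregman divergence, divided by $d$, are
\[
\mathcal F(t):=-\int_t^\infty\avg(gx'),\qquad\mathcal D(s,t):=\mathcal F(s)-\mathcal F(t)-\avg\big(g(t)(x(s)-x(t))\big).
\]
The function $\bar W-W$ has a periodic primitive. Integrating \eqref{eq:power} by parts therefore gives
\begin{equation}\label{eq:F}
\mathcal F(t)=\int_t^\infty\hat\mu\nu+O(\kappa)\asymp t\kappa=t^{-q\xi}.
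\end{equation}

\begin{lemma}\label{lem:interp}
There is $L>0$ such that, for all large $T$ and all $s,t\ge T$,
\[
d\,\mathcal D(s,t)\ge\frac1{2L}\|g(s)-g(t)\|^2 .
\]
\end{lemma}

\begin{proof}
Put $u:=s-t$, $y:=\Phi(s)-\Phi(t)$, and $t_*:=\min\{s,t\}$. The functions $\bar g$ and $\bar x$ do not depend on $n$, so their products with first harmonics of $\varphi$ average to zero. Equations \eqref{eq:mg}, \eqref{eq:gbar}, \eqref{eq:xbar} and \eqref{eq:x} then give
\begin{equation}\label{eq:pair}
\begin{aligned}
\avg(g(t)x(s))={}&\hat\mu(t)\int_s^\infty\nu+\tfrac12\avg\big(A(t)X(s)\cos\alpha y\big)\\
&+\tfrac12a^2\mu(t)w(t)\nu(s)\big[(1+w(s))\cos u+(1-w(s))\sin u\big]\\
&+O\big(\delta(t_*)^2\kappa(t_*)\big).
\end{aligned}
\end{equation}
The neglected terms have orders $\mu(t)\nu(s)/t_*$, $\rho(t)^{3/2}\rho(s)$, and $\rho(t)s\nu(s)^3$. Each is covered by the stated error, by \eqref{eq:relations}. The contribution of the drift to $\mathcal D(s,t)$ is
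\[
\mathcal D_0:=\int_t^s\big(\hat\mu(t)-\hat\mu(z)\big)\nu(z)\,dz\ge0 .
\]

\emph{Case 1: $s\notin[t/2,2t]$.} By \eqref{eq:F} and \eqref{eq:pair}, $\mathcal D=\mathcal D_0+O(\kappa(t_*))$. Since $\hat\mu$ decreases, restricting the integral to $[t_*,2t_*]$ shows that $\mathcal D_0\gtrsim t_*\kappa(t_*)$. On the other hand, $\|g(s)-g(t)\|^2\lesssim\rho(t_*)^2\le\kappa(t_*)$. The claim follows for large $T$.

In the remaining cases $s\in[t/2,2t]$, and all scales are evaluated at $t$.

\emph{Case 2: $|y|\le1/2$.} From \eqref{eq:mg} and \eqref{eq:xprime},
\[
g'=-\alpha\omega A\sin\varphi+O(\rho),\qquad x'=-\frac{\bar m}{\bar p}-\frac M{\bar p}\sin\varphi+O(\nu/\omega).
\]
For $t_1$ and $t_2$ between $s$ and $t$, it follows that
\[
\avg(g'(t_1)x'(t_2))=\tfrac12\avg\Big(\alpha(\omega A)(t_1)\,\frac M{\bar p}(t_2)\cos\big(\alpha(\Phi(t_1)-\Phi(t_2))\big)\Big)+O(\rho\nu).
\]
Each cosine is at least $\cos1$, so the right side is $\gtrsim\rho$. Hence
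\[
\mathcal D=\int_t^s\int_t^{t_2}\avg(g'(t_1)x'(t_2))\,dt_1\,dt_2\gtrsim\rho u^2 .
\]
Since $g'=O(\sqrt\rho)$, we also have $\|g(s)-g(t)\|^2\lesssim\rho u^2$.

\emph{Case 3: $|y|>1/2$.} Define the separations of the slow and fast phases by
\[
\Delta_1:=|\sin(u/2)|,\qquad\Delta_2:=\max_l|\sin(\alpha_ly/2)| .
\]
We have $|y|\le(2t)^{3+\xi}$. Lemma~\ref{lem:freq} and the choice of $N$ give
\begin{equation}\label{eq:sep}
\Delta_2^2\gtrsim\sqrt\delta .
\end{equation}
By the periodicity of the ratios \eqref{eq:ratios},
\begin{equation}\label{eq:increments}
|A(s)-A(t)|+|X(s)-X(t)|\lesssim\rho(\Delta_1+|u|/t).
\end{equation}
Likewise, \eqref{eq:power} and the periodic primitive of $\bar W-W$ give
\[
\mathcal F(s)-\mathcal F(t)=-\int_t^s\hat\mu\nu+O\big(\kappa(\delta\Delta_1+|u|/t)\big).
\]
Apply \eqref{eq:pair} to $x(s)$ and to $x(t)$. Replacing $\nu(s)$ and $w(s)$ by their values at $t$ costs $O(\kappa|u|/t)$, and $|(1-w)\sin u|\lesssim\delta\Delta_1$. Using \eqref{eq:increments} for $X$, we obtain
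\[
\begin{aligned}
\mathcal D={}&\mathcal D_0+\tfrac12a^2\kappa w(1+w)(1-\cos u)+\tfrac12\avg\big(A(t)X(t)(1-\cos\alpha y)\big)\\
&+O\big(\kappa(\delta\Delta_1+|u|/t+\delta^2)\big).
\end{aligned}
\]
The first three terms are at least constant multiples of $\kappa u^2/t$, $\kappa\Delta_1^2$, and $\kappa\delta\Delta_2^2$. Young's inequality and $1/t\le\delta^2$ yield
\[
\mathcal D\ge c\kappa\big(u^2/t+\Delta_1^2+\delta\Delta_2^2\big)-C\kappa\delta^2
\]
with constants $c,C>0$. For large $T$, \eqref{eq:sep} lets us absorb the last term. Finally, \eqref{eq:mg} and \eqref{eq:increments} give
\[
\|g(s)-g(t)\|^2\lesssim\rho^2\big(\Delta_2^2+\Delta_1^2+u^2/t^2+\nu^2\big).
\]
Since $\rho^2=\delta\kappa$ and $\nu^2\lesssim\Delta_2^2$, this is $\lesssim\mathcal D$.
\end{proof}

\subsection{Initial data and the lower bound}

We use the following extension theorem of Azagra, Le Gruyer and Mudarra~\cite{ALM}. Let $(z_i,f_i,g_i)$ be any family of points, values and vectors such that
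\[
f_j\ge f_i+\langle g_i,z_j-z_i\rangle+\frac1{2L}\|g_j-g_i\|^2\qquad\text{for all }i,j .
\]
Then the largest convex function lying below all the paraboloids
\[
f_i+\langle g_i,\cdot-z_i\rangle+\frac L2\|\cdot-z_i\|^2
\]
has an $L$-Lipschitz gradient. At each $z_i$, its value is $f_i$ and its gradient is $g_i$.

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
Let $\tau_1,\tau_2>0$, $q>4$, and $0<\gamma\le\min\{1/2,1/(q-4)\}$. There is a dimension $d=d(q,\gamma)$ with the following property. For every $x_0\in\mathbb R^d$ and every diagonal $V_0\succ0$, there is a convex function $f$ with a Lipschitz gradient, a unique minimizer, and growth of order $q$, such that the solution of \eqref{eq:flow} with $m_0=0$ satisfies
\[
F(x(t))\asymp t^{-(3+\gamma)q/(q-4)}\qquad\text{as }t\to\infty .
\]
\end{theorem}

\begin{proof}
By rescaling and translation, it suffices to treat \eqref{eq:normal} and to produce some initial point $x_0$.

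\emph{Step 1: the objective along the tail.} By Lemma~\ref{lem:interp}, the extension theorem applies to the family $(x(t),d\mathcal F(t),g(t))$, $t\ge T$. Call the resulting function $f_1$. By \eqref{eq:F}, $\mathcal F(t)\asymp\|x(t)\|^q$ and $\|g(t)\|^2=o(\mathcal F(t))$. For large $T$, the paraboloid attached to time $t$ is therefore bounded below at $z$ by
\[
d\mathcal F(t)-\frac{\|g(t)\|^2}{L}+\frac L4\|z-x(t)\|^2\gtrsim\|x(t)\|^q+\|z-x(t)\|^2\gtrsim\min\{\|z\|^q,\|z\|^2\}.
\]
Let $\Psi(s)=s^q$ on $[0,1]$, continued by its tangent line for $s>1$. Then $\Psi(\|z\|)$ is convex and at most $q\min\{\|z\|^q,\|z\|^2\}$. Maximality of $f_1$ gives $f_1(z)\gtrsim\Psi(\|z\|)$. Also $f_1(0)=\lim_{t\to\infty}d\mathcal F(t)=0$. Thus $0$ is the unique minimizer, and $f_1$ has growth of order $q$ on every sublevel set.

\emph{Step 2: starting from rest.} In the rest of the proof, scales are evaluated at $T$, constants may depend on the given $V_0$, and $o(1)$ refers to $T\to\infty$. Multiplying $f$ by a positive number and $V_0$ by its square does not change the path $x$. We may therefore replace $V_0$ by a multiple whose diagonal entries $v_i^0$ satisfy $v_i^0\asymp\rho^2$ and $v_i^0\le p_i(T)^2/2$.

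Let $\ell:=c_1\nu^2$, with a constant $c_1$ to be chosen. For $t=T-\ell+\ell u$ with $0\le u\le1$, set
\[
g_i(t):=g_i(T)+k_i\psi_{b_i}(u),\qquad\psi_b(u):=e^{-bu^2}-e^{-b},\qquad1\le b_i\le b^* .
\]
Solve the equations for $m_i$ and $p_i^2$ from the values $0$ and $v_i^0$ at time $T-\ell$. We choose $k_i$ and $b_i$ so that these solutions reach the values already constructed at time $T$.

For given $b_i$, matching $m_i(T)$ is a linear equation for $k_i$. Its solution is continuous in $b_i$ and satisfies
\[
k_i=(1+o(1))\frac{m_i(T)}{\ell\int_0^1\psi_{b_i}}\asymp\frac\rho\nu ,
\]
uniformly for $b_i\in[1,b^*]$. In particular, $g_i(T)=o(k_i)$. The resulting increase of $p_i^2$ over the interval is
\[
(1+o(1))\,2\theta\,I(b_i)\,\frac{m_i(T)^2}{c_1\nu^2},\qquad I(b):=\frac{\int_0^1\psi_b^2}{\big(\int_0^1\psi_b\big)^2}.
\]
Both $m_i(T)^2/\nu^2$ and the required increase $p_i(T)^2-v_i^0$ are $\asymp\rho^2$. Choose $c_1$ so large that $b_i=1$ gives too small an increase. Since $I(b)\to\infty$ as $b\to\infty$, we can then choose $b^*$ so that $b_i=b^*$ gives too large an increase. Neither choice depends on $T$. The intermediate value theorem supplies $b_i$. Extend $x$ backward to $[T-\ell,T]$ by $x'=-P^{-1}m$.

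\emph{Step 3: the objective along the initial segment.} On $[T-\ell,T]$ we have
\[
p_i\asymp\rho,\qquad m_i\asymp\mu u,\qquad-x_i'\asymp\nu u,\qquad-g_i'\asymp\mu u/\ell^2 .
\]
Hence $-g_i'/\|x'\|\asymp\rho/\ell^2\asymp\delta/\nu^2$ for $u>0$. This exceeds $2L$ for large $T$, because $L$ does not depend on $T$. The Lipschitz function $t\mapsto g_i(t)-\partial_if_1(x(t))$ vanishes at $T$, and almost everywhere its derivative lies between $2g_i'$ and $g_i'/2$. Since $x_i$ is strictly decreasing, this function equals $\chi_i(x_i(t))$ for a nondecreasing Lipschitz function $\chi_i$ with $\chi_i(x_i(T))=0$. Extend $\chi_i$ by constants on both sides and define
\[
f(z):=f_1(z)+\sum_i\int_{x_i(T)}^{z_i}\chi_i(s)\,ds .
\]
Then $f$ is convex, has a Lipschitz gradient, and satisfies $f\ge f_1$. Its value and gradient agree with those of $f_1$ wherever $z_i\le x_i(T)$ for all $i$. This region contains the origin and the whole tail. Thus $f$ retains the minimizer and growth of $f_1$, and $\nabla f(x(t))=g(t)$ for all $t\ge T-\ell$.

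After a shift of time, the constructed curve is the unique solution of \eqref{eq:normal} with the prescribed initial moments. The rate follows from \eqref{eq:F}.
\end{proof}

\begin{remark}
Letting $\gamma\to0$ shows that the exponent $3q/(q-4)$ in Theorem~\ref{thm:upper} cannot be increased. Letting also $q\to\infty$ shows the same for the exponent $3$. Both statements hold even if the constants in the bound may depend on $f$, on $d$, and on the initial data.
\end{remark}

\section{Adam: Scheme and Convergence Analysis}\label{sec:discrete}

We now carry the argument of Section~\ref{sec:upper} over to the recursion \eqref{eq:adam}. Assume the standard condition $\beta_1<\sqrt{\beta_2}$, which holds for the default values $(0.9,0.999)$. Define
\[
h:=1-\beta_1,\qquad\tau:=\frac\eta h,\qquad\theta:=\frac{1-\sqrt{\beta_2}}{h}\in(0,1).
\]

\begin{theorem}[Last-iterate bound for Adam]\label{thm:discrete}
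Let $f\in\mathcal S_H$ and $S_0:=F_0+\tau\tr\sqrt{V_0}$. Suppose that $R(2S_0)\le R$ for some $R\in(0,\infty)$. There are $c,C>0$, depending only on $\theta$, with the following property. If
\[
e_\eta:=C\Lambda\eta\,(\tau+h^{-1/4}R)\le2S_0,
\]
then the iterates of \eqref{eq:adam} satisfy
\begin{equation}\label{eq:drate}
F(x_{k+1})\le2S_0\exp\Big(-\frac{ck\eta}{\tau+R}\Big)+C\,\frac{\tau\Lambda R^4}{(k\eta)^3}+e_\eta,\qquad k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Rescale as in Section~\ref{sec:upper}, so that $\tau=1$ and $\eta=h$. Write $b:=\sqrt{\beta_2}=1-\theta h$, $P_k:=\sqrt{V_k}$, $g_k:=\nabla f(x_k)$, $F_k:=F(x_k)$, and $K_k:=\|m_k\|_{P_k^{-1}}^2$. Note that $P_k\succeq bP_{k-1}$ and $x_1=x_0$.

\emph{Dissipation.} The Cauchy--Schwarz inequality gives, in each coordinate,
\[
m_{k,i}^2\le\frac{h^2p_{k,i}^2}{(1-\beta_1^2/\beta_2)(1-\beta_2)}\le\frac{p_{k,i}^2}{\theta(1-\theta)} .
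\]
Hence $\frac12\|x_{k+1}-x_k\|_H^2\le h\zeta$, where $\zeta:=h\Lambda/(2\theta(1-\theta))$. For $k\ge1$, Young's inequality and $\beta_1\le b$ give
\[
h\langle g_k,P_k^{-1}m_k\rangle=\langle m_k-\beta_1m_{k-1},P_k^{-1}m_k\rangle\ge\tfrac12K_k-\tfrac12\beta_1K_{k-1}.
\]
By \eqref{eq:smooth}, the energy $E_k:=F_k+\frac12\beta_1K_{k-1}$ satisfies
\begin{equation}\label{eq:ddiss}
E_1=F_0,\qquad E_{k+1}\le E_k-\tfrac12hK_k+h\zeta .
\end{equation}
Define $S_1:=S_0$, $S_{k+1}:=bS_k+hK_k$, and $Q_k:=K_k+S_k+\zeta$.

\emph{Momentum.} Fix $k\ge1$. For $1\le j\le k$ let $w_j:=h\beta_1^{k-j}$, and put $\bar K:=\sum_jw_j\beta_1K_{j-1}$. Then
\[
\beta_1^k+\sum_jw_j=1,\qquad\sum_jw_j(k-j)h\le1,\qquad\beta_1^kF_0+\bar K\le S_k .
\]
For fixed $z$, the numbers $u_j:=\langle m_j,x_j-z\rangle$ obey $u_j=\beta_1u_{j-1}+h(\langle g_j,x_j-z\rangle-\beta_1K_{j-1})$ and $u_0=0$. Therefore
\[
\sum_jw_jD_f(z,x_j)=\sum_jw_j\big(f(z)-f(x_j)\big)+\bar K+\langle m_k,x_k-z\rangle .
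\]
By \eqref{eq:ddiss}, $E_k\le E_j+(k-j)h\zeta$ and $\beta_1^kE_k\le\beta_1^kF_0+\zeta$. Taking for $z$ a minimizer nearest to $x_k$ gives
\begin{equation}\label{eq:dgap}
E_k\le\beta_1^kF_0+2\zeta+\sum_jw_jE_j\le\tfrac32S_k+2\zeta+r(x_k)\|m_k\|_1 .
\end{equation}
Taking $z=x_k$ gives $\sum_jw_jD_f(x_k,x_j)\le\frac32\bar K+\zeta$. Since $g_k-m_k=\beta_1^kg_k+\sum_jw_j(g_k-g_j)$, Jensen's inequality and \eqref{eq:smooth} yield
\begin{equation}\label{eq:dvar}
\|g_k-m_k\|_{H^{-1}}^2\le3S_k+4\zeta .
\end{equation}

\emph{Metric.} For a scalar sequence $u$, let $[u]^2:=(1-b^2)\sum_{j=1}^kb^{2(k-j)}u_j^2$. As in Lemma~\ref{lem:metric},
\[
p_{k,i}\le b^kp_{0,i}+[m_i]+[g_i-m_i],\qquad[m_i]\le\tfrac12p_{k,i}+\theta h\sum_{j=1}^kb^{k-j}\frac{m_{j,i}^2}{p_{j,i}} .
\]
Sum over $i$, and use \eqref{eq:dvar} together with $S_j\le b^{j-k}S_k$. This gives
\[
\tr P_k\le2S_{k+1}+2\sqrt{\Lambda(6S_k+4\zeta)}\le2Q_k+5\sqrt{\Lambda Q_k}.
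\]

\emph{Lyapunov estimate.} Let $\mathcal E_k:=E_k+S_k/4$. The last bound, \eqref{eq:ddiss} and \eqref{eq:dgap} give
\[
\mathcal E_{k+1}\le\mathcal E_k-\tfrac14\theta hQ_k+2h\zeta,\qquad\mathcal E_k\le2(1+r(x_k))Q_k+3r(x_k)\Lambda^{1/4}Q_k^{3/4}.
\]
Suppose that $\mathcal E_k\le2S_0$, as is true for $k=1$. Then $r(x_k)\le R$. If $Q_k<16\zeta/\theta$, the two inequalities give
\[
\mathcal E_{k+1}\le C\Lambda(h+Rh^{3/4})=e_\eta
\]
for a suitable $C$. Otherwise they give $\mathcal E_{k+1}\le\mathcal E_k-\theta hQ_k/8$. In both cases $\mathcal E_{k+1}\le\max\{\mathcal E_k,e_\eta\}\le2S_0$, so the argument applies at every step.

If the first case occurs at some step $j\le k$, then $\mathcal E_{k+1}\le e_\eta$. If it does not, one of the alternatives \eqref{eq:alt} holds for $(Q_j,\mathcal E_j)$ at $k/2$ or more of these steps. Each such step either multiplies $\mathcal E_j$ by at most $e^{-c'h/(1+R)}$ or increases $\mathcal E_j^{-1/3}$ by at least $c'h(\Lambda R^4)^{-1/3}$, where $c'>0$ depends only on $\theta$. The other steps do not increase $\mathcal E_j$. Undoing the rescaling proves \eqref{eq:drate}.
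\end{proof}

\begin{remark}
Fix $\beta_1$ and $\beta_2$, and let $\arg\min f$ be bounded. For a large horizon $k$, the constant learning rate $\eta=(1+R)\log k/(ck)$ gives $F(x_{k+1})=O(\log k/k)$. This is a global last-iterate rate for the unmodified recursion, but it is not an accelerated one.
\end{remark}

\begin{remark}
Fix $\tau$ and $\theta$ instead, and let $\eta\to0$. Then $e_\eta\to0$, and \eqref{eq:adam} is a consistent one-step discretization of \eqref{eq:flow} with $\tau_1=\tau$ and $\tau_2=\tau/(2\theta)$. It therefore converges to the flow on bounded time intervals. By Theorem~\ref{thm:lower}, the power $3$ in \eqref{eq:drate} cannot be increased with constants independent of $\eta$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For $\tau_1<4\tau_2$, the Adam flow has worst-case exponent $3$ on smooth convex functions with a bounded set of minimizers. Growth of order $q$ guarantees exponential convergence exactly when $q\le4$. The upper bounds rest on controlling the preconditioner by the recent dissipation. The lower bounds show that a self-sustained oscillation can make this control essentially tight. A Hessian-driven correction damps that oscillation, and it gives exponential decay with no other change to the flow.

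Several questions remain. The dimension of our examples grows as their exponent approaches the optimal one, so the best exponent in a given dimension is unknown. The examples are only shown to have Lipschitz gradients, and analytic objectives may behave better. We have also not treated upper bounds for $\tau_1\ge4\tau_2$, bias correction, or stochastic gradients.

\end{document}
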